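# Adjoint laws for inequality constraints in the calculus of variations

Claude

*Autonomous unpublished manuscript*

**1. Introduction. The multiplier rule and its convex hull.** We start by recalling what is known about the problem of minimizing

$$\varphi(x(0),x(1))\tag{1.1}$$

over the arcs (absolutely continuous functions) $x:[0,1]\to R^n$ that satisfy

$$(x(0),x(1))\in C,\qquad f(t,x(t),\dot x(t))\le0\quad\text{a.e.}\tag{1.2}$$

The functions $\varphi$ and $f(t,\cdot,\cdot)$ are only locally Lipschitz, so finitely many inequalities can be combined into one by taking their maximum. Clarke [2, Theorem 1] associated with a piecewise-smooth weak local minimum $z$, along which $f$ is regular, a nontrivial multiplier $(\lambda_0,p)$ satisfying transversality conditions and

$$(\dot p,p)\in\lambda(t)\operatorname{co}\partial f(t,z,\dot z),\qquad\lambda\ge0,\quad\lambda f(t,z,\dot z)=0.\tag{1.3}$$

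In this paper $\partial$ is the limiting subdifferential, whose convex hull is Clarke's generalized gradient, and $N$ is the limiting normal cone.

Later work reduced the convexification in (1.3). Put

$$S(t)=\{(x,v):f(t,x,v)\le0\},\qquad\Sigma(t,p)=\{\alpha:(\alpha,p)\in N_{S(t)}(z(t),\dot z(t))\}.$$

The extended Euler inclusion of Mordukhovich [15], Ioffe and Rockafellar [12], Ioffe [11] and Vinter and Zheng [18] is

$$\dot p(t)\in\operatorname{co}\Sigma(t,p(t))\quad\text{a.e.}\tag{1.4}$$

Clarke [3] and Clarke and de Pinho [4] obtain it, with a Weierstrass condition, under a bounded slope hypothesis; see also [1]. Li and Ye [14] weaken the constraint qualification and keep the form (1.4). Dmitruk and Osmolovskii [5] dispense with regularity for smooth data, with $p$ of bounded variation.

We keep a regularity hypothesis and strengthen the conclusion. Theorem 1 says that the right side of (1.4) may be replaced by *any* convex-valued multifunction $K(t,p)$ that has a closed conical graph, satisfies a growth bound, and obeys one inequality involving a tangential Hamiltonian. We call $K$ an *adjoint law*. Its graph need not be convex, so the law may be chosen in feedback form, as a function of the unknown $p$. This has the following consequences for regular Lipschitz $f$, with no assumption of directional differentiability.

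(a) In any dimension, the convex hull in (1.4) can be removed in one prescribed direction, which may depend on $t$ and continuously on $p/|p|$ (Theorem 2).

(b) When $n=2$ and the endpoint data are separated as in [2], the hull can be removed altogether: $(\dot p,p)\in N_{S(t)}(z,\dot z)$. This is false for $n=3$ (Corollary 1 and § 3).

(c) The hull can also be removed, for any $n$, when $f$ depends on only one coordinate of the state (Corollary 2).

Our transversality conditions use convex approximations of $C$ and $\varphi$, of which those in [2] are a special case. For Clarke-regular endpoint data, such as smooth or convex data, they are the limiting conditions of [3; 4], and Theorem 2 then contains and sharpens the rule of those papers for a regular inequality. We do not assert limiting transversality for other endpoint data, and we do not treat pathwise equality constraints.

The idea of obtaining a multiplier for each member of a family of approximations is not new. Frankowska [9] does so for convex processes contained in the derivative of a differential inclusion, and Kaśkosz and Łojasiewicz [13] do so for families of Lipschitz selections. Dolgopolik [6] obtains conditions of a related kind from codifferentials. In those results one fixes a convex approximation or a family of vector fields. Here one prescribes the dependence of $\dot p$ on $p$, and the proof rests on a fixed point theorem. For special complementarity problems, Harder and Wachsmuth [10] avoid convexification by a different method.

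The results are stated in § 2 and illustrated in § 3. The two theorems are proved in §§ 4 and 5.

**2. A multiplier rule for every adjoint law.** Throughout, $C$ is closed, $\varphi$ is locally Lipschitz, and $f$ is measurable in $t$ and locally Lipschitz in $(x,v)$. We write $\sigma(D,x)=\sup\{\xi\cdot x:\xi\in D\}$.

Let $R:[0,1]\to(0,\infty]$ be measurable. An arc $z$ satisfying (1.2) is a *local minimum of radius $R$* if, for some $\epsilon>0$, it minimizes (1.1) among the arcs satisfying (1.2) and

$$|x(0)-z(0)|+\int_0^1|\dot x-\dot z|\,dt<\epsilon,\qquad|\dot x(t)-\dot z(t)|<R(t)\quad\text{a.e.}$$

A weak local minimum has this property for a small constant $R$.

*Definition.* The function $f$ is *regular* along $z$ if there are $\epsilon>0$ and a summable $k>0$, with $R\ge\epsilon k$, such that for almost every $t$,

$$|\alpha|<k(t)|\beta|\quad\text{for all }(\alpha,\beta)\in\partial f(t,x,v)\tag{2.1}$$

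whenever $f(t,x,v)=0$, $|x-z(t)|<\epsilon$ and $|v-\dot z(t)|<\epsilon k(t)$.

This is the bounded slope condition of [3], imposed on subgradients of $f$. The hypotheses of [2, Theorem 1] imply it with constant $k$. Indeed, $\partial f$ is locally bounded with closed graph, and the closure of the range of $(z,\dot z)$ is compact.

The Weierstrass condition is expressed by the closed convex cone

$$W(t)=\{p:\ p\cdot(v-\dot z(t))\le0\text{ whenever }f(t,z(t),v)<0,\ |v-\dot z(t)|<R(t)\}.$$

The *tangential Hamiltonian* is

$$h(t,x,p)=\sup_{M>0}\ \liminf_{s\downarrow0}\ \max\{p\cdot v:\ |v|\le M,\ f(t,z(t)+sx,\dot z(t)+sv)\le0\},$$

where $\max\emptyset=-\infty$.

*Definition.* An *adjoint law* assigns to almost every $t$ and each $p\in W(t)$ a nonempty convex set $K(t,p)\subset R^n$, in such a way that:

(i) $\Gamma(t)=\{(\xi,p):p\in W(t),\ \xi\in K(t,p)\}$ is a closed cone depending measurably on $t$;

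(ii) $|\xi|\le k_1(t)|p|$ on $\Gamma(t)$, for some summable $k_1$;

(iii) $h(t,x,p)+\sigma(K(t,p),x)\ge0$ for all $x\in R^n$ and $p\in W(t)$.

Let $\bar b=(z(0),z(1))$. An *endpoint approximation* consists of a closed convex cone $T\subset R^{2n}$ and a finite sublinear function $\psi$ such that, for $b\in T$,

$$\operatorname{dist}(\bar b+sb,C)=o(s),\qquad\varphi(\bar b+sb)\le\varphi(\bar b)+s\psi(b)+o(s)\qquad(s\downarrow0).$$

Clarke's tangent cone and generalized directional derivative always provide one.

**THEOREM 1.** *Let $z$ be a local minimum of radius $R$ for (1.1)–(1.2), and let $f$ be regular along $z$. For every adjoint law $K$ and every endpoint approximation $(T,\psi)$, there are an arc $p$ and a number $\lambda_0\in\{0,1\}$ such that*

$$\dot p(t)\in K(t,p(t))\quad\text{a.e.},\tag{2.2}$$

$$p(t)\in W(t)\quad\text{a.e.},\tag{2.3}$$

$$(p(0),-p(1))\cdot b\le\lambda_0\psi(b)\quad\text{for all }b\in T,\tag{2.4}$$

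$$\lambda_0+|p(t)|>0\quad\text{for all }t.\tag{2.5}$$

*Remark 1.* With Clarke's approximation, (2.4) says that $(p(0),-p(1))$ lies in the sum of $\lambda_0\operatorname{co}\partial\varphi(\bar b)$ and Clarke's normal cone to $C$. For separated data these are the transversality conditions of [2].

*Remark 2.* Suppose (2.1) holds at $(z(t),v)$, where $f(t,z(t),v)=0$. Then $v$ is a limit of strictly feasible velocities, by fact (F2) of § 4. So (2.3) also covers every such $v$ with $|v-\dot z(t)|<R(t)$.

*Remark 3.* When $K$ is single-valued, (2.2) is a differential equation. Thus, if $-\xi(t,p)\cdot x$ minorizes $h(t,x,p)$, where $\xi$ is measurable in $t$, continuous and positively homogeneous in $p$, and bounded as in (ii), then some multiplier solves $\dot p=\xi(t,p)$.

Adjoint laws always exist, and they can be taken smaller than the right side of (1.4). By a *direction field* we mean a unit vector $e(t,p)$, defined for $p\ne0$, that is measurable in $t$ and continuous and positively homogeneous of degree zero in $p$.

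**THEOREM 2.** *Let $z$ and $f$ be as in Theorem 1, and let $e$ be a direction field. There is an adjoint law with*

$$K(t,p)\subset\operatorname{co}\Sigma(t,p),\qquad e(t,p)\cdot K(t,p)\subset e(t,p)\cdot\Sigma(t,p)\quad(p\ne0).$$

*Consequently, for every endpoint approximation there is a pair $(\lambda_0,p)$ satisfying (1.4), (2.3)–(2.5) and, for almost every $t$ with $p(t)\ne0$,*

$$e(t,p(t))\cdot\dot p(t)\in e(t,p(t))\cdot\Sigma(t,p(t)).\tag{2.6}$$

Inclusion (1.4) says that every closed half-space containing $\dot p(t)$ meets $\Sigma(t,p(t))$. Condition (2.6) adds that a prescribed *hyperplane* through $\dot p(t)$ meets it. Since $N_{S(t)}\subset[0,\infty)\partial f$ at active points, (1.4) and a measurable selection give (1.3). Thus Theorem 2 includes [2, Theorem 1].

**COROLLARY 1.** *Let $z$ and $f$ be as in Theorem 1, with $n=2$. Suppose that $C=C_0\times C_1$ and $T=T_0\times T_1$, and that $\varphi$ and $\psi$ depend only on the final point. Then there is a pair $(\lambda_0,p)$ satisfying (2.3)–(2.5) and*

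$$(\dot p(t),p(t))\in N_{S(t)}(z(t),\dot z(t))\quad\text{a.e.}\tag{2.7}$$

*In particular, (1.3) holds without the symbol* co.

*Proof.* Apply Theorem 2 with $e(t,p)$ equal to $p/|p|$ rotated through a right angle. If $p\equiv0$, then (2.7) holds. Otherwise $p$ never vanishes, since $|\dot p|\le k|p|$.

By (2.6) there is a measurable $\alpha(t)\in\Sigma(t,p(t))$ of the form $\alpha=\dot p+\mu p$, and $|\mu|\le2k$. Put $m(t)=\exp\int_0^t\mu$ and $q=mp$. Then $(\dot q,q)=m(\alpha,p)$ satisfies (2.7), and $q(t)\in W(t)$.

Condition (2.4) splits into $p(0)\cdot b_0\le0$ on $T_0$ and $-p(1)\cdot b_1\le\lambda_0\psi(b_1)$ on $T_1$. It therefore holds for $(m(1)\lambda_0,q)$. Dividing this pair by $m(1)$ completes the proof.

**COROLLARY 2.** *Let $z$ and $f$ be as in Theorem 1, with $n$ arbitrary, and suppose that $f$ depends on $x$ only through its first coordinate. Then, for every endpoint approximation, some pair $(\lambda_0,p)$ satisfies (2.3)–(2.5) and (2.7).*

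*Proof.* Take $e$ to be the first basis vector. The set $\Sigma(t,p)$ lies on the line spanned by $e$, so (1.4) and (2.6) give (2.7).

**COROLLARY 3.** *Let a real-valued arc $z$ give a finite weak local minimum to $\int_0^1\Lambda(t,x,\dot x)\,dt$ with fixed endpoints. Suppose $\Lambda$ is measurable in $t$ and locally Lipschitz in $(x,v)$, with one Lipschitz constant on balls of a fixed radius about the points $(z(t),\dot z(t))$. Then some arc $p$ satisfies $(\dot p,p)\in\partial\Lambda(t,z,\dot z)$ a.e.*

*Proof.* Minimize $y(1)$ subject to $y(0)=0$, the given endpoint conditions, and $\Lambda(t,x,\dot x)-\dot y\le0$. This constraint is regular with constant $k$. In Corollary 1, the $y$-component of the multiplier is constant and equals both $-\lambda(t)$ and $-\lambda_0$. If $\lambda_0=0$ the whole multiplier vanishes, so $\lambda=\lambda_0=1$.

**3. Examples. A richer hinterland, and a rotating slope.** Our first example modifies the problem of Dido in [2, § 3], this time making the distant land the more valuable. The frontier is the parabola $b(t)=t(1-t)$. The value of the land is a measurable function $\varrho(t,x)$, with values in $[1,2]$ below the frontier and in $[3,4]$ above it. For each $t$, suppose the values $1$ and $4$ are taken on sets of positive measure in every neighbourhood of $b(t)$.

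Put $g(t,x)=\int_0^x\varrho(t,y)\,dy$; this function need not have one-sided derivatives at the frontier. We maximize $\int_0^1g(t,x)\,dt$ over the curves from $(0,0)$ to $(1,0)$ whose length is at most the length $L$ of the parabola. Should the rope follow the frontier?

In Mayer form, we minimize $y(1)$ subject to

$$\max\{-g(t,x)-\dot y,\ \sqrt{1+\dot x^2}-\dot\ell\}\le0,$$

with $x(0)=y(0)=\ell(0)=x(1)=0$ and $\ell(1)=L$. The constraint is regular and involves only the coordinate $x$ of the state. Along the parabola, the multiplier in (1.4) or (2.7) has the form

$$p=(\lambda_1\dot b/\sqrt{1+\dot b^2},\,-\lambda_0,\,-\lambda_1),$$

with $\lambda_1\ge0$ constant. The derivative of its first component is $-\lambda_1\kappa(t)$, where the curvature $\kappa=2(1+\dot b^2)^{-3/2}$ ranges over $[2^{-1/2},2]$.

Inclusion (1.4) requires $\lambda_1\kappa(t)\in\lambda_0[1,4]$. This holds with $\lambda_0=1$ and $\lambda_1=2$. The Weierstrass condition holds too, because the velocity sets are convex. So the earlier rule accepts the parabola.

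However, $-g(t,\cdot)$ has no proximal subgradient at $b(t)$, and hence Corollary 2 requires

$$\lambda_1\kappa(t)\in\lambda_0\big([1,2]\cup[3,4]\big)\quad\text{a.e.}$$

Since $\kappa$ is continuous and its extreme values have ratio $2^{3/2}>2$, this forces $\lambda_0=\lambda_1=0$. The parabola is not a weak local minimum.

The second example shows that the dimensions in the three corollaries cannot be increased. Identify $R^2$ with the complex plane, and put $\Omega(r)=\log\log(1/r)$. For small $x\ne0$, define

$$g(t,x)=\operatorname{Re}\big(xe^{it\Omega(|x|)}\big),\qquad G(t,x)=\frac{\operatorname{Im}\big(xe^{it\Omega(|x|)}\big)}{\Omega(|x|)},\qquad\chi(x)=\frac{2|x|}{\Omega(|x|)},$$

and let all three vanish at $x=0$. Since $r\Omega'(r)\to0$, the functions $G$ and $\chi$ are $C^1$ near $x=0$, and $\nabla\chi(0)=0$. Moreover,

$$G_t=g,\qquad|\nabla_xG|\le2/\Omega(|x|),\qquad|\nabla_xg|\to1\ \text{ as }x\to0,\text{ uniformly in }t.$$

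Let $\Lambda(t,x,v)=g(t,x)+\chi(x)+\chi(v)$ near $(x,v)=(0,0)$, and extend it by a cutoff. Since $1/\Omega$ is increasing, $|\nabla_xG\cdot v|\le\chi(x)+\chi(v)$. Hence $\Lambda(t,x,\dot x)\ge\frac d{dt}G(t,x(t))$ for small $x$ and $\dot x$. It follows that $z=0$ is a weak local minimum of $\int\Lambda\,dt$ with $x(0)=x(1)=0$.

Every element of $\partial\Lambda(t,0,0)$ has the form $(\alpha,0)$ with $|\alpha|=1$. This is clear for limits of gradients at points $x\ne0$. At $x=0$, a proximal subgradient of the odd function $g(t,\cdot)$ must be its gradient, and it has length one because $\max_{|x|=r}g(t,x)=r$.

Thus $(\dot p,p)\in\partial\Lambda(t,0,0)$ would require both $p\equiv0$ and $|\dot p|=1$. The reduction used in Corollary 3 now gives a regular problem with $n=3$, involving two coordinates of the state, for which no nontrivial multiplier satisfies (2.4) and (2.7).

**4. Proof of Theorem 1.** We use the following facts from [16, Chapters 6, 8–10], in which $g$ and $\Phi$ are locally Lipschitz and $S$ is closed.

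(F1) The multifunctions $\partial g$ and $N_S$ have closed graphs, and $\partial g$ is nonempty-valued and locally bounded. Also $\limsup_{s\downarrow0}[g(sx)-g(sy)]/s\le\sigma(\partial g(0),x-y)$.

(F2) If $g(y)=0$ and $0\notin\partial g(y)$, then $N_{\{g\le0\}}(y)\subset[0,\infty)\partial g(y)$. If $v$ locally minimizes $g(x,\cdot)$, then $(\alpha,0)\in\partial g(x,v)$ for some $\alpha$.

(F3) If $y$ locally minimizes $\Phi$ on $S\cap Y$, where $Y$ is a subspace and $N_S(y)\cap Y^\perp=\{0\}$, then $0\in\partial\Phi(y)+N_S(y)+Y^\perp$.

We also use the measurable selection and projection theorems, and the measurability of normal cones [16, Chapter 14].

We first normalize the problem by a change of time, as in [3]. Put $\kappa=\int_0^1k$ and $\tau(t)=\kappa^{-1}\int_0^tk$. Both $\tau$ and its inverse are absolutely continuous. The substitution $x(t)=z(t)+y(\tau(t))$ replaces $f$ by

$$f(t,z(t)+y,\dot z(t)+k(t)u/\kappa).$$

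It preserves $W$ and the $L^1$ distance between velocities, and it multiplies $R$, $h$ and $K$ by $\kappa/k(t)$. Condition (2.1) holds for the new function with the constant $\kappa$, and the conclusions are invariant.

We may therefore assume that $z=0$, $\varphi(0)=0$, $k$ is constant, $R\ge\epsilon$, and (2.1) applies for $|x|,|v|<\epsilon$.

The first lemma is a version of the passage from bounded slope to pseudo-Lipschitz behaviour in [3, § 3.5].

**LEMMA 1.** *Let $g$ be locally Lipschitz on $R^m\times R^n$, with $g(0,0)\le0$. Suppose that $|\alpha|<k|\beta|$ for $(\alpha,\beta)\in\partial g(x,v)$ whenever $g(x,v)=0$ and $|x|,|v|<\epsilon$. Put $r=\epsilon/(3k+4)$.*

*If $|x_1|,|x_2|\le r$, $|v_1|\le(k+2)r$ and $g(x_1,v_1)\le0$, then some $v_2$ satisfies $g(x_2,v_2)\le0$ and $|v_2-v_1|\le k|x_2-x_1|$. Moreover, the distance from $v$ to $\{v':g(x,v')\le0\}$ is finite and $k$-Lipschitz in $x$ for $|x|,|v|\le r$.*

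*Proof.* Minimize $k|x-x_2|+|v-v_1|$ on $\{g\le0\}$. The minimum is at most $k|x_1-x_2|$, so a minimizer satisfies $|x|\le3r$ and $|v|\le(3k+2)r$. If $x\ne x_2$, then (F3) gives a normal $(\alpha,\beta)$ with $|\alpha|=k$ and $|\beta|\le1$. This contradicts (F2) and the hypothesis, and proves the first assertion.

Taking $(x_1,v_1)=(0,0)$ shows that the distance is at most $k|x|+|v|$. A nearest point therefore has norm at most $(k+2)r$, and the first assertion applies to it.

**LEMMA 2.** *There are $N\ge1$, $r>0$ and a set $G$ of positive measure, contained in an interval $[t_0,t_1]$ of length at most $1/(4N)$, with the following properties. Put*

$$F(t,x,\delta)=\{v:f(t,x,v)+\delta1_G(t)\le0\},\qquad\rho(t,x,\delta,v)=\operatorname{dist}(v,F(t,x,\delta)).$$

*For almost every $t$, the function $\rho$ is finite and $N$-Lipschitz in each of $x$ and $\delta$ on the set $|x|,|\delta|,|v|\le r$. For $t\in G$, the function $f$ is $N$-Lipschitz in $v$ on that set.*

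*Proof.* Let $\rho_1$ be defined as $\rho$ is, but with $1$ in place of $1_G$. If $f(t,0,0)<0$, then $\rho_1(t,\cdot)$ vanishes near the origin. If $f(t,0,0)=0$, then by (2.1) and (F1) the subgradients $(\alpha,\beta)$ near the origin are bounded, with $|\beta|$ bounded away from zero. Lemma 1 then applies to $f+\delta$, with a constant depending on $t$.

So for almost every $t$ there is an integer $m$ such that $f(t,\cdot)$ and $\rho_1(t,\cdot)$ are $m$-Lipschitz on the ball of radius $1/m$. For each $m$ the set of such $t$ is measurable, by the projection theorem. One of these sets has positive measure.

Take $N=\max(k,m)$, and let $G$ be a part of that set which has positive measure and lies in a short enough interval. Outside $G$, apply Lemma 1 to $f$.

Enumerate the nonzero rational vectors as $u_1,u_2,\dots$. For positive integers $M$, set

$$E_j^M=\{t:\ |u_j|<R(t),\ f(t,x,u_j)\le0\text{ for all }|x|\le1/M\}.$$

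Define $\gamma$ by $2N(3+10Ne^{4N})\gamma=|G|$.

The next lemma uses the slack on $G$ to correct the endpoints of an almost admissible arc. Its proof adapts Filippov's successive approximations [8].

**LEMMA 3.** *Fix $M$ and $B$. For all sufficiently small $s>0$, there do not exist an arc $x$, a measurable set $Z$ and a point $c=(c_0,c_1)\in C$ such that:*

(a) *$\varphi(c)<0$, $|c-(x(0),x(1))|\le\gamma s$ and $|x(0)|\le Bs$;*

(b) *$|Z|\le Ms$, and for each $t\in Z$ there is $j\le M$ with $t\in E_j^M$ and $\dot x(t)=u_j$;*

(c) *$|\dot x|\le Ms$ outside $Z$, and $\int_{[0,1]\setminus Z}\rho(t,x,s,\dot x)\,dt\le\gamma s$.*

*Proof.* Suppose they exist. Then $x=O(s)$ uniformly, and $G'=G\setminus Z$ has measure at least $|G|/2$. Put $\theta(t)=|G'\cap[0,t]|/|G'|$. For bounded measurable $v$, define

$$d[v]=c_1-c_0-\int_0^1v,\qquad X[v](t)=c_0+\int_0^tv+\theta(t)d[v].$$

The arc $X[v]$ joins $c_0$ to $c_1$, and

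$$X[v](t)-X[v'](t)=(1-\theta(t))\int_0^t(v-v')-\theta(t)\int_t^1(v-v').$$

Let $\omega(t)=\exp(-4N\operatorname{dist}(t,[t_0,t_1]))$. We have $\theta=0$ before $t_0$, $\theta=1$ after $t_1$, and $t_1-t_0\le1/(4N)$. Therefore, for any constant $a\ge0$,

$$|v-v'|\le a\omega\quad\text{implies}\quad|X[v]-X[v']|\le a\omega/(2N).\tag{4.1}$$

Start with $X_0=x$ and $v_0=\dot x$. On $Z$ let $v_{i+1}=\dot x$. Outside $Z$ let $v_{i+1}(t)$ be a measurably chosen nearest point to $v_i(t)$ in $F(t,X_i(t),s)$. Put $X_{i+1}=X[v_{i+1}]$.

By Lemma 2, $v_1-v_0=O(s)$ uniformly. By (a) and (c),

$$\int_0^1|v_1-v_0|\le\gamma s,\qquad|d[v_1]|\le3\gamma s,\qquad|X_1-X_0|\le5\gamma s\le5\gamma se^{4N}\omega.$$

For $i\ge1$, Lemma 2 gives $|v_{i+1}-v_i|\le N|X_i-X_{i-1}|$. So (4.1) yields, by induction,

$$|X_i-X_{i-1}|\le5\gamma se^{4N}2^{1-i}\omega.$$

These estimates keep $X_i$, and $v_i$ outside $Z$, of order $s$ uniformly in $i$. Hence Lemma 2 applies at every step.

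The $v_i$ converge uniformly to some $v$. With $X=X[v]$, we have $v(t)\in F(t,X(t),s)$ outside $Z$, and

$$|d[v]|\le(3+10Ne^{4N})\gamma s\le s|G'|/N.$$

On $G'$, therefore, $f(t,X,\dot X)\le-s+N|d[v]|/|G'|\le0$. Outside $G'\cup Z$ we have $\dot X=v$, which is feasible. On $Z$ the constraint holds because $|X|\le1/M$.

Finally, $|\dot X|<R$ a.e. and $|X(0)|+\int|\dot X|=O(s)$. Since $\varphi(c)<0$, this contradicts optimality.

If $\psi\ge0$ on $T$, the theorem holds with $p=0$ and $\lambda_0=1$. We assume from now on that this is not the case. Then the convex set

$$\mathcal W=\{w\text{ Lipschitz}:\ (w(0),w(1))\in T,\ \psi(w(0),w(1))\le-1\}$$

is nonempty. Put $A=2N/\gamma$, and let $\mathcal P$ be the set of arcs $q$ with $|q|\le2A$ and $|\dot q|\le A$. This set is convex, and compact in the uniform topology.

Write $\rho_s(t,x,v)=s^{-1}\rho(t,sx,s,sv)$. For $x$ in a fixed bounded set and $s$ small, define a compact set of velocities with costs,

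$$U(t,x)=\{(v,A\rho_s(t,x,v)):|v|\le M\}\ \cup\ \{(u_j/s,\ 1/(Ms)):j\le M,\ t\in E_j^M\},$$

and put

$$H_{M,s}(t,x,p)=\max\{p\cdot v-\ell:(v,\ell)\in U(t,x)\},$$

$$Q(w,q)=\int_0^1\{q\cdot\dot w-H_{M,s}(t,w,q)\}\,dt.$$

The function $H_{M,s}$ is measurable in $t$, convex in $p$, and Lipschitz in $(x,p)$ uniformly in $t$.

**LEMMA 4.** *Let $\mathcal W_0$ be the convex hull of finitely many elements of $\mathcal W$, and fix $M$. For all sufficiently small $s$,*

$$\max_{q\in\mathcal P}Q(w,q)\ge1\quad\text{for every }w\in\mathcal W_0.$$

*Proof.* With each measurable selection $(v,\ell)$ of $U(t,w(t))$, associate the pair $(y,\int\ell)$, where $y(t)=\int_0^t(\dot w-v)$. These pairs form a set whose closure in $C([0,1];R^n)\times R$ is convex, as one sees by switching rapidly between two selections. By measurable selection, $Q(w,q)$ is the infimum over this set of

$$\int_0^1\ell\,dt+q(1)\cdot y(1)-\int_0^1\dot q\cdot y\,dt.$$

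This expression is affine and continuous in $q$, and also in the pair. Since $\mathcal P$ is compact and convex, the minimax theorem [17] allows us to exchange the maximum and the infimum.

Suppose that $\max_qQ(w,q)<1$. Then for some selection the expression is less than $1$ for every $q\in\mathcal P$. Take $q(1)=Ay(1)/|y(1)|$ and $\dot q=-Ay/|y|$, with $0/0=0$. We obtain

$$\int_0^1\ell\,dt+A|y(1)|+A\int_0^1|y|\,dt<1.\tag{4.2}$$

Let $x=s(w-y)$, so that $\dot x=sv$, and let $Z=\{t:|v(t)|>M\}$. For small $s$, $Z$ is exactly the set on which the second part of $U$ is used. So (4.2) gives (b) of Lemma 3, and $x=O(s)$. By Lemma 2 and (4.2),

$$\int_{[0,1]\setminus Z}\rho(t,x,s,\dot x)\,dt\le\frac sA\int_0^1\ell\,dt+Ns\int_0^1|y|\,dt\le\gamma s.$$

This gives (c).

Let $c\in C$ be nearest to $s(w(0),w(1))$. The defining estimates for $(T,\psi)$ are uniform on compact subsets of $T$, because the distance to $C$ and $\varphi$ are locally Lipschitz. Thus, uniformly on $\mathcal W_0$,

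$$\varphi(c)\le-s+o(s),\qquad|c-(x(0),x(1))|\le s/A+o(s).$$

So (a) holds as well, contrary to Lemma 3.

We now bring in the adjoint law. For $|p|\le2A$ and $j=1,2,\dots$, put

$$\sigma_j(t,x,p)=\max\{\xi\cdot x-j|q-p|:\ (\xi,q)\in\Gamma(t),\ |q|\le2A\}.$$

This function is measurable in $t$, convex in $x$ and continuous in $(x,p)$. Since $(0,0)\in\Gamma(t)$,

$$-j|p|\le\sigma_j(t,x,p)\le2Ak_1(t)|x|.$$

As $j\to\infty$, the closedness of $\Gamma(t)$ implies that $\sigma_j$ decreases to a limit $\sigma_\infty$. This limit is $\sigma(K(t,p),x)$ if $p\in W(t)$, and $-\infty$ otherwise.

**LEMMA 5.** *Fix $j$, $B$ and $\eta>0$, and put*

$$\vartheta_{M,s}(t)=\max_{|x|\le B,\ |p|\le2A}\big[-H_{M,s}(t,x,p)-\sigma_j(t,x,p)-N|p|\big]^+.$$

*There is an $M$ such that $\int_0^1\vartheta_{M,s}\,dt<\eta$ for arbitrarily small $s$.*

*Proof.* Fix $t$, a point $(x,p)$ and $\eta'>0$.

Suppose first that $p\in W(t)$. By (iii) there is $M_0$ such that, for every small $s$, some $v_s$ satisfies

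$$|v_s|\le M_0,\qquad f(t,sx,sv_s)\le0,\qquad p\cdot v_s\ge-\sigma_j(t,x,p)-\eta'.$$

Lemma 2 provides $v_s'$ with $|v_s'-v_s|\le N$ and $\rho_s(t,x,v_s')=0$. For $M\ge M_0+N$, it follows that

$$H_{M,s}(t,x',p')\ge p'\cdot v_s'-AN|x'-x|.$$

Hence the bracket is at most $2\eta'$ on a neighbourhood of $(x,p)$ that does not depend on $M$ or $s$.

Suppose next that $p\notin W(t)$. Then some $u_i$ satisfies $p\cdot u_i>0$, $f(t,0,u_i)<0$ and $|u_i|<R(t)$. For all large $M$ and all $p'$ in a fixed neighbourhood of $p$,

$$H_{M,s}(t,x',p')\ge\frac{p'\cdot u_i-1/M}s\ge\frac{p\cdot u_i}{2s}.$$

The bracket is then negative for small $s$.

Compactness now gives $\lim_{M\to\infty}\limsup_{s\downarrow0}\vartheta_{M,s}(t)=0$ a.e. Taking $v=0$ in $U$ shows that $\vartheta_{M,s}\le AN(B+1)+2Aj$. The lemma follows from Fatou's lemma along a sequence $s\downarrow0$, and dominated convergence in $M$.

For $p\in\mathcal P$, $w\in\mathcal W$ and $1\le j\le\infty$, define

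$$I_j(p,w)=\int_0^1\{\sigma_j(t,w,p)+p\cdot\dot w+N|p|\}\,dt.$$

By monotone convergence, $I_j$ decreases to $I_\infty$.

**LEMMA 6.** *Some $p\in\mathcal P$ satisfies $I_\infty(p,w)\ge1$ for all $w\in\mathcal W$.*

*Proof.* Otherwise, for each $p$ there are $w$ and a finite $j$ with $I_j(p,w)<1$. For finite $j$, the function $I_j$ is continuous in $p$ and convex in $w$.

Take a finite subcover of $\mathcal P$, the largest of the corresponding indices $j$, and a subordinate partition of unity. We obtain a set $\mathcal W_0$ as in Lemma 4 and a continuous map $p\mapsto w[p]\in\mathcal W_0$ with $I_j(p,w[p])<1$. By compactness, there is $\eta>0$ such that

$$I_j(p,w[p])\le1-\eta\quad\text{for all }p\in\mathcal P.$$

Let $B$ be a uniform bound for the arcs in $\mathcal W_0$. Choose $M$ and then $s$ so that both Lemmas 4 and 5 apply.

The function $Q(w[p],q)$ is continuous in $(p,q)$ and concave in $q$. So the multifunction

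$$p\mapsto\operatorname{argmax}_{q\in\mathcal P}Q(w[p],q)$$

has closed graph and nonempty convex values. Such a multifunction on a compact convex subset of a locally convex space has a fixed point [7]. At a fixed point $p$,

$$1\le Q(w[p],p)\le I_j(p,w[p])+\int_0^1\vartheta_{M,s}\,dt<1,$$

which is impossible.

It remains to read off the conclusions for the arc $p$ of Lemma 6. Since $I_\infty(p,w)>-\infty$, we have (2.3). Since $I_\infty(0,w)=0$, the arc $p$ is not identically zero. For Lipschitz $w$, put

$$\begin{aligned}D(w)&=\int_0^1\{\sigma(K(t,p),w)+p\cdot\dot w\}\,dt\\&=\int_0^1\{\sigma(K(t,p),w)-\dot p\cdot w\}\,dt-(p(0),-p(1))\cdot b,\end{aligned}$$

where $b=(w(0),w(1))$.

If $b\in T$ and $\psi(b)<0$, then all large multiples of $w$ belong to $\mathcal W$, so $D(w)\ge0$. The functions $D$ and $\psi$ are sublinear, and $\psi$ is negative somewhere on $T$. Separation in $R^2$ therefore gives $\lambda_0\ge0$ such that

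$$D(w)+\lambda_0\psi(b)\ge0\quad\text{whenever }b\in T.\tag{4.3}$$

Take $b=0$ in (4.3). Every bounded measurable function is a bounded a.e. limit of Lipschitz functions vanishing at both ends. Hence, for almost every $t$, we have $\dot p(t)\cdot x\le\sigma(K(t,p(t)),x)$ for all $x$. This is (2.2).

Next fix $b\in T$, and let $w$ be bounded and supported in shrinking neighbourhoods of $0$ and $1$. This gives (2.4).

Finally, $|\dot p|\le k_1|p|$, so $p$ never vanishes. As $\Gamma(t)$ is a cone, we may rescale to make $\lambda_0$ equal to $0$ or $1$. Theorem 1 is proved.

**5. Proof of Theorem 2.** Fix a time at which the regularity hypothesis holds, translate $(z(t),\dot z(t))$ to the origin, and omit $t$ from the notation. If $f(0,0)<0$, then $W=\{0\}$ and we take $K(0)=\{0\}$. Suppose then that $f(0,0)=0$. By (2.1) and (F2),

$$|\alpha|\le k|\beta|\quad\text{for all }(\alpha,\beta)\in N_S(y),\ y\in S\text{ near }0.\tag{5.1}$$

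**LEMMA 7.** *There is $r>0$ such that, for every $p\in W$,*

$$p\cd v\le k|p||x|\quad\text{whenever }(x,v)\in S,\ |x|,|v|\le r.\tag{5.2}$$

*For $p\in W$, the set $\Sigma(p)$ is nonempty and compact, the function $h(\cdot,p)$ is finite and positively homogeneous, and*

$$h(y,p)\le h(x,p)+\sigma(\Sigma(p),x-y)\quad\text{for all }x,y.\tag{5.3}$$

*Proof.* Given a small $(x,v)\in S$, Lemma 1 supplies $(0,v')\in S$ with $|v'-v|\le k|x|$. By Remark 2, $p\cdot v'\le0$. This proves (5.2), and hence $h(x,p)\le k|p||x|$. Lemma 1 also gives $h(x,p)\ge-k|p||x|$. Homogeneity follows by rescaling $s$ and $M$.

For $\eta>0$ and small $x$, let

$$m_\eta(x)=\min\{-p\cdot v+\eta|v|:\ (x,v)\in S,\ |v|\le r\}.$$

Lemma 1 gives $m_\eta(x)\le(|p|+\eta)k|x|$. By (5.2), every minimizer therefore satisfies

$$\eta|v|\le(2|p|+\eta)k|x|.\tag{5.4}$$

Using Lemma 1 again, we see that $m_\eta$ is Lipschitz near $0$.

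Let $\xi$ be a proximal subgradient of $m_\eta$ at a small $x$, and let $v$ be a minimizer there. Then (F3) yields $(\xi,q)\in N_S(x,v)$ for some $q$ with $|q-p|\le\eta$. Letting $x\to0$, we get

$$\partial m_\eta(0)\subset\Sigma_\eta:=\bigcup_{|q-p|\le\eta}\Sigma(q).$$

The sets $\Sigma_\eta$ are nonempty and compact, and they decrease to $\Sigma(p)$ as $\eta\downarrow0$.

By (5.4) and (F1),

$$-h(x,p)\le\limsup_{s\downarrow0}\frac{m_\eta(sx)}s\le\limsup_{s\downarrow0}\frac{m_\eta(sy)}s+\sigma(\Sigma_\eta,x-y).$$

For each $M$, the last upper limit is at most

$$\eta M-\liminf_{s\downarrow0}\max\{p\cdot v:\ |v|\le M,\ (sy,sv)\in S\}.$$

Let $\eta\downarrow0$ and then $M\to\infty$ to obtain (5.3).

By its definition, $h$ is lower semicontinuous and positively homogeneous in $p$. By (5.3) it is $k|p|$-Lipschitz in $x$ for $p\in W$. It is thus jointly lower semicontinuous on $R^n\times W$.

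For $p\in W\setminus\{0\}$, define

$$a(p)=-h(e(p),p),\qquad b(p)=h(-e(p),p),\qquad\underline a(p)=\liminf_{q\to p,\ q\in W}a(q),$$

where $q=p$ is allowed in the lower limit, and put

$$J(p)=[\min\{\underline a(p),b(p)\},\ a(p)].$$

The function $a$ is upper semicontinuous, while $\underline a$ and $b$ are lower semicontinuous. So $J(p)$ is a nonempty compact interval, and $J$ has closed graph over $W\setminus\{0\}$.

**LEMMA 8.** *For $p\in W\setminus\{0\}$, we have $J(p)\subset e(p)\cdot\Sigma(p)$.*

*Proof.* Write $e=e(p)$, and fix $c\in J(p)$ and $\eta>0$. Call $(\tau,v)$ *feasible* if $(\tau e,v)\in S$ and $|v|\le r$. Put

$$\Phi(\tau,v)=-p\cdot v-c\tau+\eta(|v|+|\tau|).$$

We claim that for arbitrarily small $\tau_1>0$,

$$\Phi(\tau_1,v)>0\quad\text{for all feasible }(\tau_1,v).\tag{5.5}$$

Choose $M$ with $\eta M\ge k|p|+|c|$. For $|v|>M\tau_1$, the inequality follows from (5.2). For $|v|\le M\tau_1$, it holds for arbitrarily small $\tau_1$ because $h(e,p)\le-c<-c+\eta$. This proves the claim.

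*Case 1: $c\ge b(p)$.* The same argument gives arbitrarily small $\tau_2>0$ such that $\Phi(-\tau_2,v)>0$ for all feasible $(-\tau_2,v)$. Minimize $\Phi$ over the feasible points with $-\tau_2\le\tau\le\tau_1$. Since $\Phi(0,0)=0$, a minimizer has $-\tau_2<\tau<\tau_1$. By (5.2), it also satisfies $\eta|v|\le(k|p|+|c|)|\tau|$.

*Case 2: $c\ge\underline a(p)$.* Since $e(\cdot)$ is continuous and $h$ is Lipschitz in $x$, we can choose $q\in W$ with $|q-p|<\eta$ and $-h(e,q)<c+\eta$. Minimize

$$\Psi(\tau,v)=-q\cdot v-(c+\eta)\tau+3\eta\,(|v|+\tau-\tau_1/3)^+$$

over the feasible points with $0\le\tau\le\tau_1$.

At $\tau=\tau_1$ we have $\Psi\ge\Phi>0$, by (5.5). At $\tau=0$ we have $\Psi\ge0$, by (5.2). On the other hand, $h(e,q)>-(c+\eta)$ provides feasible points with $\tau\downarrow0$, $v=O(\tau)$ and $\Psi<0$. A minimizer therefore has $0<\tau<\tau_1$. By (5.2), it also satisfies

$$3\eta(|v|-\tau_1/3)\le(k|q|+|c|+\eta)\tau_1.$$

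In either case, take the $\tau_i$ so small that the minimizer lies within $\eta$ of the origin and has $|v|<r$. It is then a local minimizer, on $S\cap(Re\times R^n)$, of a function that differs from $-p\cdot v-c\tau$ by one with Lipschitz constant $O(\eta)$.

By (5.1), fact (F3) applies. It gives $(\alpha,\beta)\in N_S(\tau e,v)$ with

$$e\cdot\alpha=c+O(\eta),\qquad\beta=p+O(\eta).$$

These vectors remain bounded as $\eta\downarrow0$, again by (5.1). A cluster point yields $\alpha\in\Sigma(p)$ with $e\cdot\alpha=c$.

Now set $K(0)=\{0\}$ and, for $p\in W\setminus\{0\}$,

$$K(p)=\{\xi\in\operatorname{co}\Sigma(p):\ e(p)\cdot\xi\in J(p)\}.$$

By Lemma 8, this convex set is nonempty and satisfies the inclusions in Theorem 2. Property (ii) holds with $k_1=k$. The graph is a cone, and it is closed by (5.1), Carathéodory's theorem and the closedness of the graph of $J$.

For (iii), the case $p=0$ is immediate. For $p\ne0$, the definition of $J$ and the homogeneity of $h$ give

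$$\sigma(J(p),\tau)\ge-h(\tau e(p),p)\quad\text{for every real }\tau.$$

The minimax theorem and (5.3) then yield

$$\sigma(K(p),x)=\inf_\tau\{\sigma(\Sigma(p),x-\tau e(p))+\sigma(J(p),\tau)\}\ge-h(x,p).$$

Only measurability in $t$ remains. The cone $W(t)$ is measurable, since rational velocities suffice in its definition. The maximum in the definition of $h$ is upper semicontinuous in $s$, so the lower limit may be taken over rational $s$. Likewise $M$ may be restricted to integers. Together with continuity in $x$, this shows that $a$ and $b$ are jointly measurable on $\{(t,p):0\ne p\in W(t)\}$.

Let $q_i(t)$ be measurable selections that are dense in $W(t)$. By the upper semicontinuity of $a$,

$$\underline a(t,p)=\sup_m\ \inf\{a(t,q_i(t)):\ q_i(t)\ne0,\ |q_i(t)-p|<1/m\}.$$

Hence $\underline a$ is jointly measurable too. The normal cone $N_{S(t)}(z(t),\dot z(t))$ is measurable. Carathéodory's theorem and the projection theorem now show that the closed-valued multifunction $\Gamma$ is measurable.

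Thus $K$ is an adjoint law, and Theorem 1 gives the last assertion of Theorem 2.
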